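# The Sharp Damping Threshold for Gaussian Copula Transformations in Data-Consistent Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula-transformed iterative data-consistent inversion (CT+iDCI) alternates between fitting observed marginals and reweighting by a ratio of fitted Gaussian copula densities. Butler, Jiang, Silva, Hakula, and Wildey introduced the method and asked whether it converges. We show that it can fail in every dimension, for every observed correlation matrix $R$, and from arbitrarily accurate initial distributions. We also determine how much damping repairs it. When the copula ratio is raised to a power $\alpha$, there is a threshold $\alpha_*(R)\le 4/5$. Below it, all regular problems converge locally, and above it, some have exact two-cycles. We compute the threshold exactly for two observables and prove that
$$\alpha_*(R)=\frac{2+o(1)}{M\log M},\qquad M=\max_{s\in\{\pm1\}^d}s^\top R^{-1}s,$$
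as $M\to\infty$, uniformly over correlation matrices of all sizes.

## 1 Introduction

A stochastic inverse problem asks for a parameter distribution whose push-forward through a quantity-of-interest (QoI) map is an observed distribution. Data-consistent inversion (DCI) solves it by reweighting an initial distribution with the ratio of the observed and predicted output densities [3]. Iterative DCI (iDCI) uses only low-dimensional ratios and matches the observed marginals [9, 14]. Butler, Jiang, Silva, Hakula, and Wildey [4] showed that the two solutions differ by a ratio of copula densities. Their practical algorithm, CT+iDCI, replaces this ratio by a ratio of fitted Gaussian copulas, restores the marginals by iDCI, and repeats.

Section 4 of [4] asks whether this process converges. Its Corollary 4.1 gives a conditional answer, which assumes that the reference measures generated by the algorithm converge uniformly on the logarithmic scale. Related work does not remove this assumption. Kojadinovic and Martini [10] prove convergence of cyclic $I$-projections for copulas with moment constraints, and Sei and Yano [13] study exponential families with fixed marginals. Reweighting by fitted copulas, however, is generally not an $I$-projection. It is a step of entropic mirror descent, whose behavior depends on a relative smoothness constant [1, 2]. We know of no earlier estimate of that constant for this problem.

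This work finds the exact limit of any local convergence theorem for the method. The answer depends on one geometric quantity, in keeping with the role that [4] attributes to the skewness of the QoI map. We prove:

- a threshold $\alpha_*(R)$ for the damping exponent, with local convergence below it and exact two-cycles above it (Theorems 3.1 and 3.2);
- a formula for the threshold when $d=2$, and the bound $\alpha_*(R)\le4/5$ for every $R$, so that the undamped method always lies above it (Theorems 4.1 and 4.2);
- matching bounds $\alpha_*(R)\sim2/(M\log M)$, uniformly in the dimension (Theorem 4.3).

Section 2 fixes the setting. Section 3 reduces convergence to an extremal problem for fourth moments, which Section 4 solves. Section 5 gives examples, and Section 6 records what remains open.

## 2 Background on Copula-Transformed iDCI

### 2.1 Notation and Problem Definitions

Let $\phi=(\phi_1,\dots,\phi_d)$ be the QoI map, with $d\ge2$, and let $z_i=\Phi^{-1}(F_{{\rm obs},i}(\phi_i))$ be the normal scores. Each update multiplies the parameter density by a function of $z$. Kullback–Leibler divergences $D(\cdot\|\cdot)$ and total variation distances among the iterates and the DCI solution can therefore be computed from the laws of $z$.

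Write $\gamma$ and $\gamma_d$ for the standard normal laws on $\mathbb R$ and $\mathbb R^d$, and let $X\sim\gamma$. Let $\Pi$ be the set of probability measures on $\mathbb R^d$ with all marginals equal to $\gamma$. Put
$$R(P)=\int zz^\top dP,\qquad \Pi(R)=\{P\in\Pi:R(P)=R\},\qquad Q_A(z)=\tfrac12z^\top Az,$$
where $A$ is symmetric. The set $\Pi$ is weakly compact, and $R(\cdot)$ is weakly continuous on it. A function $\sum_if_i(z_i)$ is called *additive*. The space of symmetric matrices with zero diagonal is $\mathsf S_0$, and $\operatorname{off}A\in\mathsf S_0$ is the off-diagonal part of $A$.

A *problem* is a pair $(P_{\rm obs},P_0)$ of absolutely continuous members of $\Pi$, namely the observed law and the law under the iDCI solution. Any such pair with $dP_{\rm obs}/dP_0$ bounded arises from an inverse problem satisfying the predictability assumption of [4]: take the identity map and the initial measure $P_0$. Throughout, $R=R(P_{\rm obs})\succ0$.

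An absolutely continuous $P\in\Pi$ is *regular* if $D(\gamma_d\|P)<\infty$, that is, if its log copula density is integrable. It is *positive* if $P\ge c\gamma_d$ for some $c>0$. Positive measures are regular. A problem is regular if $P_0$ is.

For $P\in\Pi$ and $|f|\le C(1+|z|^2)$, define
$$\mathcal S(P,f)=\operatorname*{arg\,min}_{P'\in\Pi}\Big\{D(P'\|P)-\int f\,dP'\Big\}.$$
This is the $I$-projection onto $\Pi$ of the normalization of $e^{f-C|z|^2}P$, so it exists and is unique [6, Theorem 2.1]. When $e^fP$ has finite mass, it is the iDCI operator of [4] applied to the normalization of $e^fP$.

In normal scores, the Gaussian copula density with correlation $S$ is proportional to $\exp Q_{I-S^{-1}}$. Raising the copula ratio to a power $\alpha\in(0,1]$ thus gives the iteration
$$P_{k+1}=\mathcal S(P_k,Q_{A_k}),\qquad A_k=\alpha(R_k^{-1}-R^{-1}),\qquad R_k=R(P_k).\tag{1}$$
For $\alpha=1$, this is Algorithm 2 of [4] without sampling error and with exact inner projections. We fit the correlations of the normal scores. These agree with the correlations of the QoI when the observed marginals are normal, as they are in all our counterexamples. The matrices $A_k$ used in those counterexamples can be taken small, so the reweighted measures have finite mass.

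**Definition 2.1.** The exponent $\alpha$ is *admissible for $R$* if there is $\delta>0$ such that (1) converges in total variation for every regular problem with observed correlation $R$ and $D(P_{\rm obs}\|P_0)\le\delta$.

The geometric quantity of interest is
$$M=M(R)=\max_{s\in\{\pm1\}^d}s^\top R^{-1}s.$$
Averaging over $s$ and the Cauchy–Schwarz inequality give, respectively,
$$M\ge\operatorname{tr}R^{-1}\ge d,\qquad |x|_1^2\le M\,x^\top Rx.\tag{2}$$
In particular, every positive semidefinite $S$ with diagonal entries at most one satisfies $S\preceq MR$.

### 2.2 Properties of the Projection

We use two results of Csiszár [6, Theorems 2.2 and 3.1]. First, $I$-projections onto convex sets satisfy the Pythagorean inequality. For $P^+=\mathcal S(P,f)$ it reads
$$D(P'\|P)\ge D(P'\|P^+)+D(P^+\|P)+\int f\,d(P'-P^+),\qquad P'\in\Pi.\tag{3}$$
Second, the function $g=\log(dP^+/dP)-f$ is an $L^1(P^+)$-limit of additive functions.

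**Lemma 2.1 (Composition).** *If $P$ is regular, then $\mathcal S(\mathcal S(P,f),f')=\mathcal S(P,f+f')$.*

*Proof.* By (3), $D(\gamma_d\|P^+)<\infty$. Hence $P$, $P^+$ and $\gamma_d$ are equivalent, and $g\in L^1(\gamma_d)$. The identity
$$g(z)=\sum_ig(w_1,\dots,w_{i-1},z_i,w_{i+1},\dots,w_d)-(d-1)g(w)$$
holds for additive functions and passes to almost everywhere limits. Integrating in $w$ shows that $g$ is additive with $\gamma$-integrable terms. So $\int g\,dP'$ is constant on $\Pi$, and the two objectives differ by a constant. ∎

## 3 The Gain and the Damping Threshold

### 3.1 The Gain of a Distribution

Equip symmetric matrices with the inner product $\langle A,B\rangle_R=\operatorname{tr}(ARBR)$ and its norm $\|A\|_R$. The dual norm under the trace pairing is $|\Delta|_R=\|R^{-1/2}\Delta R^{-1/2}\|_F$. Define
$$V_P(A)=\inf_F\int(Q_A-F)^2dP,\qquad \Gamma(P)=\max_{A\ne0}\frac{2V_P(A)}{\|A\|_R^2},\qquad G(R)=\sup_{P\in\Pi(R)}\Gamma(P),$$
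where $F$ ranges over bounded additive functions.

The variance of $Q_A$ under $N(0,R)$ is $\frac12\|A\|_R^2$. Thus the *gain* $\Gamma(P)$ compares the response of $P$ to a quadratic reweighting with the response that a Gaussian model anticipates. Fourth moments are bounded on $\Pi$, so $G=G(R)$ is finite. We show that the threshold is
$$\alpha_*(R):=2/G(R).$$

For $P,P'$ with densities $p,p'$, put
$$\chi(P,P')=\int\frac{2(p-p')^2}{p+p'},\qquad J(P,P')=D(P\|P')+D(P'\|P).$$
Then $\chi\le J$, because the logarithmic mean is at most the arithmetic mean. Also $\chi\le4\int(\sqrt p-\sqrt{p'})^2\le4D(P\|P')$ and $\chi\le4d_{\rm TV}$.

**Lemma 3.1 (Change of correlation).** *Let $P,P'\in\Pi$ and $\bar P=(P+P')/2$. If $\kappa>1$ and $R(\bar P)\preceq\kappa R$, then*
$$|R(P')-R(P)|_R^2\le2\kappa G\,\chi(P,P').$$
*The choice $\kappa=M$ is always allowed.*

*Proof.* The matrix $S=(\kappa R-R(\bar P))/(\kappa-1)$ is a correlation matrix, and $\kappa^{-1}\bar P+(1-\kappa^{-1})N(0,S)\in\Pi(R)$. Hence $V_{\bar P}(A)\le\frac\kappa2G\|A\|_R^2$. Let $\Delta=R(P')-R(P)$. For every bounded additive $F$ we have $\frac12\operatorname{tr}(A\Delta)=\int(Q_A-F)\,d(P'-P)$. Cauchy–Schwarz gives $\frac14\operatorname{tr}(A\Delta)^2\le V_{\bar P}(A)\chi(P,P')$. Now maximize over $\|A\|_R=1$. ∎

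### 3.2 Convergence Below the Threshold

**Theorem 3.1 (Local convergence).** *Let $\alpha<\alpha_*(R)$. There are $\delta,C>0$, depending only on $\alpha$ and $R$, such that $D(P_{\rm obs}\|P_0)\le\delta$ implies*
$$\sup_kD(P_{\rm obs}\|P_k)\le C\,D(P_{\rm obs}\|P_0),\qquad R_k-R=o(k^{-1/2}).$$
*If the problem is also regular, then $P_k$ converges in total variation to the $I$-projection $P^\dagger$ of $P_0$ onto $\Pi(R)$.*

The proof is the three-point argument of mirror descent [1, 2], with Lemma 3.1 supplying the constant.

*Proof.* Write $b(S',S)=D(N(0,S')\|N(0,S))$, and set
$$f_k=b(R_k,R),\quad D_k=D(P_{\rm obs}\|P_k),\quad J_k=J(P_k,P_{k+1}),\quad\Delta_k=R_{k+1}-R_k.$$
Apply (3) with $P'=P_k$ and then with $P'=P_{\rm obs}$. The formula for Gaussian divergences gives
$$J_k\le\tfrac12\operatorname{tr}(A_k\Delta_k)=\alpha\,[f_k-f_{k+1}+b(R_{k+1},R_k)],\tag{4}$$
$$D_k-D_{k+1}\ge\tfrac12\operatorname{tr}(A_k(R-R_{k+1}))=\alpha\,[b(R,R_k)+f_{k+1}-b(R_{k+1},R_k)].\tag{5}$$
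Lemma 3.1 and (4) yield $|\Delta_k|_R\le MG\|A_k\|_R$. So both $R_k$ and $R_{k+1}$ are close to $R$ when $f_k$ is small.

Fix $\kappa>1$ with $c:=1-\kappa^2\alpha G/2>0$. By Taylor's theorem and Lemma 3.1, there is $\delta_1>0$ such that $f_k\le\delta_1$ implies
$$b(R_{k+1},R_k)\le\tfrac\kappa4|\Delta_k|_R^2\le\tfrac12\kappa^2GJ_k.$$
In that case (4) and (5) give
$$cJ_k\le\alpha(f_k-f_{k+1}),\qquad D_k-D_{k+1}\ge\alpha f_{k+1}-J_k.$$
If $f_0\le\delta_1$, induction shows that $f_k$ is nonincreasing and
$$D_k+\alpha\sum_{j=1}^kf_j\le D_0+\alpha f_0/c.$$
Lemma 3.1 also gives $|R_0-R|_R^2\le8MGD_0$, so $f_0=O(D_0)$ for small $D_0$. A monotone summable sequence is $o(1/k)$. This proves the first two claims.

If $P_0$ is regular, then $P_k=\mathcal S(P_0,Q_{\Theta_k})$ with $\Theta_k=\sum_{j<k}A_j=o(k^{1/2})$. Hence $\operatorname{tr}(\Theta_k(R-R_k))\to0$, and (3) gives
$$D(P^\dagger\|P_0)\ge D(P^\dagger\|P_k)+D(P_k\|P_0)+o(1).$$
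All weak limit points of $P_k$ lie in $\Pi(R)$. By lower semicontinuity, $\liminf D(P_k\|P_0)\ge D(P^\dagger\|P_0)$. Thus $D(P^\dagger\|P_k)\to0$, and Pinsker's inequality concludes. ∎

### 3.3 Linearization of the Update

Let $P$ be positive. Let $\mathcal A$ be the closure in $L^2(P)$ of the bounded additive functions. Since $P\ge c\gamma_d$, its members are additive with terms in $L^2(\gamma)$. Let $h_A$ be the projection of $Q_A$ onto $\mathcal A^\perp$, and set
$$H_PA=\int zz^\top h_A\,dP\in\mathsf S_0,\qquad L_PA=R^{-1}(H_PA)R^{-1}.$$
Then $\langle B,L_PA\rangle_R=\operatorname{tr}(B\,H_PA)=2\int h_Ah_B\,dP$. So $L_P$ is self-adjoint and positive semidefinite, with largest eigenvalue $\Gamma(P)$.

The next lemma is a version of the information formula for exponential families with fixed marginals (compare [13]). We prove the uniform form that we need.

**Lemma 3.2 (Linear response).** *Suppose $P_n\in\Pi$, $dP_n/dP\to1$ uniformly, $\varepsilon_n\downarrow0$, and $B_n\to B$. Then*
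$$\varepsilon_n^{-1}\big[R(\mathcal S(P_n,\varepsilon_nQ_{B_n}))-R(P_n)\big]\to H_PB.$$

*Proof.* We first show that bounded functions are dense in $\mathcal A^\perp$. Given $h\in\mathcal A^\perp$, let $\tilde h$ be its truncation at a large level and put $m_i=\mathbb E_P[\tilde h\mid z_i]$. The function
$$\tilde h-\frac{d\gamma_d}{dP}\Big(\sum_im_i-(d-1)\int\tilde h\,dP\Big)$$
is bounded and lies in $\mathcal A^\perp$. It tends to $h$ in $L^2(P)$ as the level grows, because $m_i\to0$ in $L^2(\gamma)$.

Now consider the finite convex functions
$$\Psi_n(A)=\varepsilon_n^{-2}\max_{P'\in\Pi}\Big\{\varepsilon_n\int Q_A\,d(P'-P_n)-D(P'\|P_n)\Big\}.$$
Let $q=Q_A-F$ with $F$ bounded and additive. Since $|z|^2$ has an exponential moment, the Gibbs variational principle gives
$$\Psi_n(A)\le\varepsilon_n^{-2}\log\int e^{\varepsilon_n(q-\int q\,dP_n)}dP_n\to\tfrac12\operatorname{Var}_P(q).$$
Testing with $P'=P_n+\varepsilon_nhP$, for bounded $h\in\mathcal A^\perp$, gives $\liminf\Psi_n(A)\ge\int(h_Ah-\frac12h^2)\,dP$. Optimizing over $F$ and $h$ shows that $\Psi_n\to\frac12V_P$ pointwise.

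When finite convex functions converge pointwise to a differentiable limit, their subgradients at converging points converge to its gradient [12, Theorem 24.5]. Half of the expression in the lemma is a subgradient of $\Psi_n$ at $B_n$, and the gradient of $\frac12V_P$ at $B$ is $\frac12H_PB$. ∎

To move the correlation by $\Delta\in\mathsf S_0$, we add the signed measure
$$\sigma(\Delta)=\frac\pi2\sum_{i<j}\Delta_{ij}\operatorname{sign}(z_iz_j)\,\gamma_d.$$
It has zero marginals, second moment matrix $\Delta$, and bounded density with respect to every positive measure.

### 3.4 Failure Above the Threshold

**Theorem 3.2 (Exact two-cycles).** *Let $\alpha_*(R)<\alpha\le1$. There is a positive $P_{\rm obs}\in\Pi(R)$ with the following property. For every $\eta>0$, some $P_0\in\Pi$ with $\|\log(dP_0/dP_{\rm obs})\|_\infty\le\eta$ generates iterates satisfying $P_2=P_0\ne P_1$.*

We place an eigenvalue of the linearized iteration at $-1$ and then perturb the measure to cancel the nonlinear terms. Checkerboard measures (see [10]) make the required nondegeneracy easy to verify.

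*Proof.* **Step 1: a checkerboard with critical gain.** Partition $\mathbb R$ into intervals of length $\ell$. Call a member of $\Pi$ a checkerboard if its density with respect to $\gamma_d$ is constant on each product of these intervals. Given $Z\sim P\in\Pi$, redraw each coordinate independently from $\gamma$ conditioned on its interval. The result $Z^\ell$ has a checkerboard law $P^\ell$, and $|Z^\ell-Z|_\infty\le\ell$.

The correlation matrices of checkerboards therefore form a convex set that comes within $O(\ell)$ of every correlation matrix. For small $\ell$, this set contains a fixed relative neighborhood of $R$. Given $P\in\Pi(R)$, we can thus choose a checkerboard $\tilde P$ such that
$$P'=(1-\sqrt\ell-\ell)P^\ell+\sqrt\ell\,\tilde P+\ell\gamma_d\in\Pi(R).$$
The measure $P'$ is a positive checkerboard. For additive $F$, the function $\mathbb E[F(Z^\ell)\mid Z]$ is additive in $Z$. Jensen's inequality gives
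$$V_{P^\ell}(A)^{1/2}\ge V_P(A)^{1/2}-\|Q_A(Z^\ell)-Q_A(Z)\|_2,$$
so $\liminf_{\ell\to0}\Gamma(P')\ge\Gamma(P)$. For $P=N(0,R)$, convergence of fourth moments gives $\limsup_{\ell\to0}\Gamma(P')\le1$.

Hence $\Pi(R)$ contains two positive checkerboards on the same mesh, one with $\alpha\Gamma>2$ and one with $\alpha\Gamma<2$. Along the segment joining them, each $V_P(A)$ is concave and upper semicontinuous, hence continuous. So $\Gamma$ is continuous there, and some positive checkerboard $P\in\Pi(R)$ has $\alpha\Gamma(P)=2$.

Take $P_{\rm obs}=P$. Let $B$ be a top eigenvector of $L_P$, and put $\Delta=RBR/\alpha$. Then $H_PB=2\Delta\ne0$, so $\Delta\in\mathsf S_0$ and $\operatorname{off}B\ne0$.

**Step 2: steering the response.** Under $P$, the conditional law of the other coordinates given $z_i$ is constant while $z_i$ stays in one interval. The equations $\mathbb E_P[h_A\mid z_i]=0$ therefore show that, on each cell, $h_A$ equals $Q_{\operatorname{off}A}$ plus an affine function.

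We claim that there is a linear map $T\mapsto g_T$, from $\mathsf S_0$ to bounded members of $\mathcal A^\perp$, such that
$$\int Q_Ag_T\,dP=0,\qquad 2\int h_Ah_Bg_T\,dP=\operatorname{tr}(AT)\qquad(A\in\mathsf S_0).\tag{6}$$
Otherwise, some $q=Q_A+h_{A'}h_B$, with $A,A'\in\mathsf S_0$ not both zero, would be orthogonal to all bounded members of $\mathcal A^\perp$. Fix a cell. There $q$ is a polynomial and $P$ is a multiple of a product measure. The residual of $q$ after projection onto additive functions on the cell, extended by zero, is a bounded member of $\mathcal A^\perp$. It must vanish, so $q$ is an additive polynomial on the cell. Its quartic part $Q_{A'}Q_{\operatorname{off}B}$ contains no pure fourth power and must therefore be zero. This forces $A'=0$ and then $A=0$, proving the claim.

For small $T$, the measure $P^T=(1+g_T)P$ is a positive member of $\Pi(R)$. For additive $F$,
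$$\int(h_A-F)^2dP^T=\int h_A^2\,dP^T-2\int Fh_Ag_T\,dP+\int F^2dP^T.$$
The infimum over $F$ of the last two terms is $O(|T|^2\|A\|_R^2)$. Polarization and (6) give
$$H_{P^T}B=2\Delta+T+O(|T|^2).\tag{7}$$

**Step 3: closing the orbit.** On correlation matrices, the map $S\mapsto\operatorname{off}(S^{-1})$ has negative definite derivative at $R$. By the inverse function theorem, for small $\varepsilon>0$ there are correlation matrices
$$R_\pm=R\pm\varepsilon\Delta+O(\varepsilon^2)\quad\text{with}\quad\alpha\operatorname{off}(R_\pm^{-1}-R^{-1})=\mp\varepsilon\operatorname{off}B.$$
Start from $P_0=P^T+\sigma(R_--R)$. Then $R_0=R_-$. Diagonal entries do not affect $\mathcal S$, so $P_1=\mathcal S(P_0,\varepsilon Q_B)$.

Put $\Xi_\varepsilon(T)=(R_1-R_+)/\varepsilon\in\mathsf S_0$. This map is continuous in $T$, because $I$-projections are continuous in total variation under uniform convergence of the log reference density [4, Theorem 4.1]. By Lemma 3.2 and (7), $\Xi_\varepsilon(T)\to T+O(|T|^2)$ as $\varepsilon\to0$, uniformly for small $T$.

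For every small $r$ and all sufficiently small $\varepsilon$, the map $T\mapsto T-\Xi_\varepsilon(T)$ therefore sends the ball $|T|\le r$ into itself. Brouwer's theorem provides $T$ with $R_1=R_+\ne R_0$. By Lemma 2.1,
$$P_2=\mathcal S(P_1,-\varepsilon Q_B)=P_0.$$
Finally, $\|\log(dP_0/dP)\|_\infty=O(r+\varepsilon)$. ∎

These cycles are small. When the gain exceeds $2/\alpha$, the error can instead grow to a size that does not depend on the initial accuracy.

**Theorem 3.3 (Instability of the DCI solution).** *Let $P=P_{\rm obs}$ be positive with $\alpha\Gamma(P)>2$. There is $c>0$ such that, for every $\eta>0$, some $P_0\in\Pi$ satisfies $\|\log(dP_0/dP)\|_\infty\le\eta$ and $\sup_kd_{\rm TV}(P_k,P)\ge c$.*

Step 1 above produces such a $P$ whenever $\alpha>\alpha_*(R)$.

*Proof.* Let $B$ be a unit top eigenvector of $L_P$. Take $P_0=P+\varepsilon\sigma(H_PB)$ and put $Y_k=\varepsilon B+\sum_{j<k}A_j$. By Lemmas 2.1 and 3.2, as $\varepsilon+\|Y_k\|_R\to0$,
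$$R_k-R=H_PY_k+o(\varepsilon+\|Y_k\|_R),\qquad Y_{k+1}=(I-\alpha L_P)Y_k+o(\varepsilon+\|Y_k\|_R).$$
Split $Y_k=Y_k'+Y_k''$ into its components in the top eigenspace and its orthogonal complement. On the first, $I-\alpha L_P$ multiplies norms by $\beta=\alpha\Gamma(P)-1>1$. On the second, it has norm at most some $\beta'\in[1,\beta)$. Put $\theta=(\beta-\beta')/3$.

Choose $r$ so small that the condition
$$\max(\varepsilon,\|Y_k''\|_R)\le\|Y_k'\|_R\le r$$
bounds the second remainder by $\theta\|Y_k'\|_R$ and implies $|R_k-R|_R\ge\frac12\Gamma(P)\|Y_k'\|_R$. For $\varepsilon\le r$ the condition holds at $k=0$. While it holds, its first inequality persists to the next step, and $\|Y_k'\|_R$ grows by a factor in $[\beta-\theta,\beta+\theta]$. So it holds at some $k$ with $\|Y_k'\|_R\ge r/(\beta+\theta)$. Lemma 3.1 then bounds $d_{\rm TV}(P_k,P)$ from below independently of $\varepsilon$. ∎

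## 4 Evaluation of the Worst-Case Gain

### 4.1 Two Observables and the Undamped Method

**Theorem 4.1 (Exact bivariate gain).** *Let $d=2$ and $\rho=R_{12}$. Define $\tau\ge0$ by $\mathbb E\min(X^2,\tau)=|\rho|$. Then*
$$G(R)=\frac{1+\rho^2}{(1-\rho^2)^2}\;\mathbb E(X^4-\tau^2)_+\ \ge\ 3.$$

*Proof.* By symmetry assume $\rho\ge0$, and write $z=(x,y)$. Normalize $A_{12}=1$. Then $V_P(A)$ does not depend on the diagonal of $A$. The minimum of $\|A\|_R^2$ over that diagonal is
$$\min_a\big[(a+1)^2(1+\rho)^2+(a-1)^2(1-\rho)^2\big]=\frac{2(1-\rho^2)^2}{1+\rho^2}.$$
It remains to maximize $V_P(A)$.

Let $q=xy+\frac12(\tau-x^2)_++\frac12(\tau-y^2)_+$. It has mean $\tau$ under every $P\in\Pi(R)$, and
$$|q|\le\tfrac12\max(x^2,\tau)+\tfrac12\max(y^2,\tau).$$
Hence $V_P(A)\le\operatorname{Var}_P(q)\le\mathbb E\max(X^4,\tau^2)-\tau^2=\mathbb E(X^4-\tau^2)_+$.

Conversely, let $P$ be the law of $(X,\xi X)$, where $\xi$ is a random sign whose conditional mean is an even function $m(X)$. This law is exchangeable with normal marginals. The function $xy-x^2m(x)$ has conditional mean zero given either coordinate, so $V_P(A)=\mathbb E[X^4(1-m(X)^2)]$. The choice $m(x)=\min(1,\tau/x^2)$ gives correlation $\rho$ and attains the upper bound. The choice $m\equiv\rho$ gives $V_P(A)=3(1-\rho^2)$, whence $G\ge3$. ∎

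For the rest of this section, let $s$ attain the maximum defining $M$, and put $v=R^{-1}s/\sqrt M$. Then
$$v^\top Rv=1,\qquad v^\top s=\sqrt M,\qquad\|vv^\top\|_R=1.$$

**Theorem 4.2 (Damping is always necessary).** *For every $R$, we have $G(R)\ge M-\frac12$ and $\alpha_*(R)\le\frac45$.*

*Proof.* The matrix $S=(MR-ss^\top)/(M-1)$ is a correlation matrix with $Sv=0$. Put
$$P=M^{-1}\operatorname{Law}(Xs)+(1-M^{-1})N(0,S)\in\Pi(R).$$
The form $Q_{vv^\top}$ equals $MX^2/2$ on the first component and vanishes on the second.

Let $F=\sum_if_i$ have mean $c_0$. Let $c_i$ be the coefficient of $x^2-1$ in the Hermite expansion of $f_i$, and put $c=\sum_{i=1}^dc_i$. Since $S$ has rank at most $d-1$,
$$\sum_{i,j}c_ic_jS_{ij}^2=\|S^{1/2}\operatorname{diag}(c_i)S^{1/2}\|_F^2\ge\frac{c^2}{d-1}.$$
Keeping only Hermite degrees zero and two gives
$$\int(Q_{vv^\top}-F)^2dP\ge\frac{(\frac M2-c_0)^2+2(\frac M2-c)^2}{M}+\frac{M-1}{M}\Big(c_0^2+\frac{2c^2}{d-1}\Big).$$
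The minimum over $c_0$ and $c$ is $\frac{M-1}4+\frac{M(M-1)}{2(M+d-2)}$, which is at least $\frac{2M-1}4$ because $d\le M$. Thus $G\ge M-\frac12$. This is at least $\frac52$ when $d\ge3$, and Theorem 4.1 covers $d=2$. ∎

### 4.2 Completing a Measure with Prescribed Correlation

The sharp lower bound places a small amount of mass far in the tails. The next lemma supplies the remaining mass. It uses monotone transforms of a Gaussian vector, as in the NORTA method [5].

**Lemma 4.1 (Completion).** *Let $\mu$ be a nonnegative measure on $\mathbb R^d$ of mass $m<1$, with marginals $\mu_j\le\gamma$. Suppose that*
$$\Sigma:=\int zz^\top d\mu\preceq(1-2mM)R.$$
*Then some $P\in\Pi(R)$ satisfies $P\ge\mu$.*

*Proof.* Let $T_j$ be the nondecreasing map that sends $\gamma$ to $\beta_j=(\gamma-\mu_j)/(1-m)$. Talagrand's inequality [15] states that $\mathbb E(T_j(X)-X)^2\le2D(\beta_j\|\gamma)$. Here the right side is at most $2\log\frac1{1-m}\le\frac{2m}{1-m}$.

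Write $T_j(x)=a_jx+e_j(x)$ with $\mathbb E[Xe_j(X)]=0$. Then $a_j>0$ and $\mathbb Ee_j(X)^2\le\frac{2m}{1-m}$. Let $S$ be a correlation matrix and $Z\sim N(0,S)$. The vector $(T_j(Z_j))_j$ has second moment matrix $\mathsf aS\mathsf a+E(S)$, where
$$\mathsf a=\operatorname{diag}(a_j),\qquad E(S)_{ij}=\mathbb E[e_i(Z_i)e_j(Z_j)].$$
The Hermite expansion shows that $E$ is continuous, and (2) gives $(1-m)E(S)\preceq2mMR\preceq R-\Sigma$. Hence the continuous map
$$S\mapsto\mathsf a^{-1}\Big[\frac{R-\Sigma}{1-m}-E(S)\Big]\mathsf a^{-1}$$
takes positive semidefinite values. Their diagonal entries equal one, since $(1-\Sigma_{jj})/(1-m)=a_j^2+\mathbb Ee_j(X)^2$. By Brouwer's theorem, the map has a fixed point $S$ among correlation matrices. For this $S$, take $P=\mu+(1-m)\operatorname{Law}((T_j(Z_j))_j)$. ∎

### 4.3 Sharp Asymptotics in Every Dimension

**Theorem 4.3 (Uniform asymptotics).** *As $M(R)\to\infty$,*
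$$G(R)=(1+o(1))\,M\log M,$$
*uniformly over all $d\ge2$ and all positive definite correlation matrices $R$.*

For the lower bound, we would like to put mass about $1/(t^2M)$ near $\pm ts$, where $t^2\approx2\log M$. The difficulty is that an additive function might recognize these points and cancel the quadratic form there. We prevent this with a signed measure that has the same marginals as this mass but a much smaller second moment. Coordinates with small $(R^{-1})_{jj}$ are matched by random signs. The few remaining coordinates are matched by the inverse Radon transform of a radial function (see [8]).

*Proof.* **Upper bound.** Let $P\in\Pi(R)$, $z\sim P$ and $y=R^{-1/2}z$. Put
$$K^2=\max_{|u|=1}\mathbb E\big[(u^\top y)^2|y|^2\big].$$
With $\tilde A=R^{1/2}AR^{1/2}$, we have $4Q_A^2\le|\tilde Ay|^2|y|^2$. Diagonalizing $\tilde A$ gives $4\,\mathbb EQ_A^2\le K^2\|A\|_R^2$, so $\Gamma(P)\le K^2/2$.

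Let $t=\sqrt{2\log M}$. Write $z=z'+z''$, where $z'$ is obtained by clipping each coordinate to $[-t,t]$. By convexity, $|R^{-1/2}z'|\le t\sqrt M$.

The $\pi/2$ theorem of Grothendieck and Nesterov [11] states that $\operatorname{tr}(R^{-1}S)\le\frac\pi2M$ for every correlation matrix $S$. By semidefinite duality, $R^{-1}$ is dominated by a diagonal matrix of trace at most $\frac\pi2M$. Jensen's inequality then gives
$$\mathbb E|R^{-1/2}z''|^4\le\tfrac{\pi^2}4M^2\,\mathbb E(|X|-t)_+^4\le\tfrac{\pi^2}4M^2\cdot3e^{-t^2/2}\le8M.$$
Since $\|u^\top y\|_4\le K^{1/2}$ for unit $u$, the Minkowski and Hölder inequalities give
$$K\le t\sqrt M+K^{1/2}(8M)^{1/4}.$$
Thus $K/\sqrt M\le t+O(\sqrt t)$ with an absolute constant, and $G\le(1+o(1))M\log M$.

**Lower bound.** Fix $\delta\in(0,\frac1{10})$ and let $M$ be large in terms of $\delta$ alone.

*Step 1: splitting the coordinates.* Let $\mathcal H=\{j:(R^{-1})_{jj}>\delta^4M\}$, enlarged by one index if it is empty. By (2), $k:=|\mathcal H|\le\delta^{-4}$. For $j\notin\mathcal H$ we have $x_j^2\le\delta^4M\,x^\top Rx$. Using (2) again,
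$$\sum_{j\notin\mathcal H}x_j^2\le|x|_1\max_{j\notin\mathcal H}|x_j|\le\delta^2M\,x^\top Rx.\tag{8}$$
Write $R_{ij}=\langle u_i,u_j\rangle$ with unit vectors $u_j$. Let $U$ be the $k$-dimensional span of $\{u_j:j\in\mathcal H\}$, and let $r_j$ be the length of the projection of $u_j$ onto $U$. Thus $r_j=1$ for $j\in\mathcal H$.

*Step 2: a signed measure with zero marginals.* The density $(1-|w|^2)^i$ on the unit ball of $U$ projects onto any line as a positive multiple of $(1-x^2)^{i+(k-1)/2}$. Expand $x^{2n}$ in powers of $1-x^2$. This produces a rotation-invariant signed measure $\omega$ on the ball whose projection onto every line is the probability law on $[-1,1]$ with density proportional to $x^{2n}(1-x^2)^{(k-1)/2}$.

Let $W$ have this law, and take the least $n$ for which $\mathbb EW^2=\frac{2n+1}{2n+k+2}\ge1-\delta$. Since $k\le\delta^{-4}$, the total mass of $|\omega|$ is at most a constant $C_\delta$ depending only on $\delta$.

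Let $\xi_j=0$ for $j\in\mathcal H$, and let the other $\xi_j$ be independent fair signs, independent of $W$. Define measures on $[-1,1]^d$ by
$$\nu_1=\operatorname{Law}(Ws),\qquad\nu_2=\operatorname{Law}(W\xi),\qquad\nu_3=\operatorname{Law}\big((Wr_j\xi_j)_j\big),$$
and let $\nu_4$ be the image of $\omega$ under $w\mapsto(\langle u_j,w\rangle)_j$. Their $j$th marginals are the laws of the following variables.

| | $\nu_1$ | $\nu_2$ | $\nu_3$ | $\nu_4$ |
|---|---|---|---|---|
| $j\in\mathcal H$ | $W$ | $0$ | $0$ | $W$ |
| $j\notin\mathcal H$ | $W$ | $W$ | $r_jW$ | $r_jW$ |

Hence $\nu=\nu_1-\nu_2+\nu_3-\nu_4$ annihilates all bounded additive functions.

The second moment matrix of $\nu_1$ is at most $MR$. Those of $\nu_2$ and $\nu_3$ are at most $\delta^2MR$ by (8). That of $|\nu_4|$ is at most $C_\delta R$, because $\langle\sum_jx_ju_j,w\rangle^2\le x^\top Rx$ on the unit ball. Consequently,
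$$\int(v^\top z)^2d\nu\ge(1-\delta)M-\delta^2M-C_\delta\ge(1-2\delta)M.\tag{9}$$

Put $\bar\nu=\nu_1+\delta^{-1}(\nu_2+\nu_3+C_\delta|\nu_4|)$. Its mass is $O_\delta(1)$, and its second moment matrix is at most $((1+2\delta)M+C_\delta^2/\delta)R$. By Cauchy–Schwarz, every bounded $g$ satisfies
$$\Big(\int g\,d\nu\Big)^2\le(1+3\delta)\int g^2d\bar\nu.\tag{10}$$

*Step 3: placing the measure in the tails.* Now set $t^2=2(1-\delta)\log M$ and $p=(1-3\delta)/(t^2M)$. Let $\mu$ be the image of $p\bar\nu$ under the Markov kernel
$$z\mapsto tz+\sqrt\delta\,Z,\qquad Z\sim N(0,R).$$
Its mass is $m=O_\delta(1/(M\log M))$, and its second moment matrix is at most $(1-\delta+o(1))R$.

For $|a|\le t$, the density of $N(a,\delta)$ with respect to $\gamma$ is at most
$$\delta^{-1/2}e^{a^2/(2(1-\delta))}\le\delta^{-1/2}M.$$
So $\mu_j\le\delta^{-1/2}mM\gamma$. Since $mM\to0$, Lemma 4.1 applies and gives $P\in\Pi(R)$ with $P\ge\mu$.

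*Step 4: the gain.* Let $F$ be bounded and additive, and put $g(z)=\mathbb E(Q_{vv^\top}-F)(tz+\sqrt\delta Z)$. Then $g-t^2Q_{vv^\top}$ is bounded and additive. Jensen's inequality, (10) and (9) give
$$\int(Q_{vv^\top}-F)^2dP\ge p\int g^2d\bar\nu\ge\frac p{1+3\delta}\cdot\frac{t^4(1-2\delta)^2M^2}4.$$
Therefore
$$G(R)\ge2V_P(vv^\top)\ge\frac{(1-\delta)(1-2\delta)^2(1-3\delta)}{1+3\delta}\,M\log M.$$
None of the estimates depends on $d$, and $\delta$ is arbitrary. ∎

**Corollary 4.1 (The damping threshold).** *An exponent $\alpha\in(0,1]$ is admissible for $R$ if $\alpha<\alpha_*(R)$, and is not admissible if $\alpha>\alpha_*(R)$. The exponent $\alpha=1$ is never admissible. Uniformly in the dimension, $\alpha_*(R)=(2+o(1))/(M\log M)$ as $M\to\infty$.*

*Proof.* Combine Theorems 3.1, 3.2, 4.2 and 4.3. ∎

## 5 Examples

### 5.1 The Impact of QoI Geometry

Suppose that $\phi$ is linear and invertible and that the data-generating distribution is Gaussian with covariance $\Sigma$. Let $\sigma_i$ be the standard deviation of $\phi_i$. A change of variables gives
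$$M=\max\{\lambda^\top\Sigma^{-1}\lambda:\ |\phi_i(\lambda)|\le\sigma_i\text{ for all }i\}.$$
Thus $\sqrt M$ is the Mahalanobis radius of the parallelotope cut out by the level sets of the component maps.

For $d=2$ we have $M=2/(1-|\rho|)$. Evaluating Theorem 4.1 at the observed correlations of the two Gaussian examples in [4, Section 6.1.1] gives these rounded values.

| QoI map | $\rho$ | $M$ | $G(R)$ | $\alpha_*(R)$ |
|---|---|---|---|---|
| Non-skewed | $0.110$ | $2.25$ | $3.1$ | $0.65$ |
| Skewed | $0.9942$ | $343$ | $1.8\times10^3$ | $1.1\times10^{-3}$ |

These are worst cases over all distributions with the given correlation. Gaussian distributions have gain at most one, which is consistent with the good performance reported in [4].

The threshold also has combinatorial content. Let $\mathsf L$ be the Laplacian of a connected graph on $d$ vertices whose maximum cut has $c$ edges. Let $R^{(n)}$ be $(n\mathsf L+d^{-2}\mathbf 1\mathbf 1^\top)^{-1}$ rescaled to unit diagonal. Then $(R^{(n)})^{-1}/n\to\mathsf L$, so $M\sim4cn$ and $\alpha_*\sim1/(2cn\log n)$.

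### 5.2 An Unstable Gaussian Mixture

Let $N_\rho$ be the standard bivariate normal law with correlation $\rho$, and take
$$P_{\rm obs}=0.45\,N_{0.8}+0.45\,N_{-0.8}+0.1\,N_0.$$
This measure is positive and has $R=I$. By symmetry, $z_1z_2$ is orthogonal to additive functions, so $\Gamma=\mathbb E[z_1^2z_2^2]=2.152$. By Theorem 3.3, the DCI solution is an unstable fixed point of the undamped method.

### 5.3 The Cost of Safe Damping

If $P_0$ is Gaussian, then so is every iterate. Indeed, $P_{k+1}$ is the Gaussian member of $\Pi$ whose precision matrix has the same off-diagonal part as $R_k^{-1}-A_k$. It exists by Dempster's theorem [7]; see also [13, Example 2]. Hence
$$\operatorname{off}(R_k^{-1}-R^{-1})=(1-\alpha)^k\operatorname{off}(R_0^{-1}-R^{-1}).$$
The undamped method removes this error in one step. Any admissible exponent needs at least
$$\big(\tfrac12-o(1)\big)\,M\log M\,\log(1/\varepsilon)$$
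iDCI solves to reduce it by a factor $\varepsilon$. For uncorrelated observables, $M=d$, so this cost is already of order $d\log d$.

## 6 Conclusions and Future Work

The convergence hypothesis in [4, Corollary 4.1] cannot be replaced by closeness of the initial distribution to the DCI solution, even on the uniform logarithmic scale. Constant damping restores local convergence below $2/G(R)$ and fails above it, and $G(R)$ is asymptotic to $M\log M$ uniformly in the dimension.

We have not decided the endpoint $\alpha=\alpha_*(R)$. The convergence theorem is local, and it concerns normal-score correlations without sampling error. The iteration bound of Section 5.3 applies to constant exponents and leaves room for adaptive ones. The corresponding thresholds for other copula families remain open.
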